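# Falsifiability and the Consistency of Shape-Constrained Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shape-constrained regression fits a function by least squares under a qualitative restriction such as convexity, with no smoothing parameter and no bound on the fit. This paper determines the restrictions for which the method works. A *shape* is a convex cone of continuous functions on $\mathbb R^d$ that contains the constants and is invariant under translations and dilations. It is *falsifiable* if, for some $n$, a positive-measure set of $n$-point designs carry data that no member fits. For i.i.d. data with a design density and a square-integrable response, least squares over a falsifiable shape converges almost surely to the projection of the regression function. Over any other shape it interpolates the noise. Among closed, locally defined shapes containing all convex functions, the falsifiable ones are exactly those that force convexity along $d$ independent directions, so convexity is the only rotation-invariant one. We also prove an oracle inequality for all falsifiable shapes. When $d\ge3$, the noise variance is bounded, and the design density is bounded above and below on a bounded convex domain, it gives in-sample risk $O(n^{-1/d})$ at every member of bounded variation. This rate cannot be improved in general.

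*Subject classifications:* nonparametric regression; shape constraints; consistency; rates of convergence.

## 1. Introduction

Consider observations $(X_1,Y_1),\dots,(X_n,Y_n)$ from the model
$$Y_i=f_*(X_i)+\nu_i, \tag{1}$$
where $X_i\in\mathbb R^d$ and the noise $\nu_i$ has conditional mean zero. When $f_*$ is believed to lie in a class $\mathcal K$ defined by a qualitative property, it is natural to minimize
$$\varphi_n(g)=\frac1n\sum_{i=1}^n\big(Y_i-g(X_i)\big)^2 \tag{2}$$
over $g\in\mathcal K$. Lim and Glynn (2012) and Seijo and Sen (2011) proved that this estimator is consistent when $\mathcal K$ is the class of convex functions. As Lim and Glynn emphasize, the shape alone does the smoothing: there is one observation per point, no bandwidth, and no Lipschitz bound. They also suggest that their ideas should be useful for other shapes. We ask which shapes have this property.

The question matters because models in operations research and economics yield many kinds of structure. A performance measure may be convex in each parameter separately, convex in some and concave in others, or supermodular. A modeler who doubts exact convexity may wish to relax it slightly.

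Our main result (Theorem 1) reduces the question to one about finite, noiseless data. For designs with a density and responses with finite variance, least squares is consistent if the shape can be refuted by finitely many generically placed observations. Otherwise it reproduces the data exactly at every sample size. Refutability by finite data is a familiar concern in revealed preference analysis (Varian 1984). Here it also decides estimability.

Previous work is mostly of two kinds. One treats individual shapes, including monotonicity (Han et al. 2019, Han 2021), convexity (Kur et al. 2024, Wang 2026), entire monotonicity (Fang et al. 2021), and total concavity (Ki and Guntuboyina 2025); Lim (2020) studies misspecified isotonic and convex regression. The other characterizes uniform laws or least squares for general classes through shattering, entropy, or Gaussian widths (Talagrand 1987, van de Geer and Wegkamp 1996, Chatterjee 2014), which must then be evaluated for each class. Our results differ from these as follows.

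1. The criterion is necessary and sufficient, and it involves a single finite sample size. It covers misspecified models and unbounded designs.

2. No bound is imposed on the fit, and this changes the answer. For example, bounded families of harmonic functions in the plane are compact on interior sets, yet harmonic polynomials interpolate every finite data set. The entropy of bounded subclasses therefore does not settle our question.

3. We evaluate the criterion for every closed, local relaxation of convexity (Theorem 2). In particular, any such relaxation that is strict and rotation invariant interpolates the noise, however slight it is.

4. Consistency brings a rate with it. For regular design densities and bounded noise variance, Theorem 3 gives one oracle inequality for all falsifiable shapes. The exponents known from isotonic and convex regression appear as its first two cases. They are determined by the polynomials that can be added to the shape without destroying falsifiability.

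Section 2 states the results, and §3 proves them. Section 4 treats weights and additional constraints, and §5 gives examples.

## 2. The Main Results

We write $\|x\|$ for the maximum norm and $|x|$ for the Euclidean norm. Let $B(x,t)=\{y:\|y-x\|\le t\}$, $B_t=B(0,t)$, and $\|f\|_A=\sup_A|f|$. The polynomials of degree at most $j$ are denoted by $\mathcal P_j$.

A **shape** is a convex cone $\mathcal K$ of continuous functions $\mathbb R^d\to\mathbb R$ that contains all constants and satisfies
$$f\in\mathcal K,\ x\in\mathbb R^d,\ t>0\quad\Longrightarrow\quad f(x+t\,\cdot)\in\mathcal K.$$
For $z=(z_1,\dots,z_n)$, put $\mathcal K_z=\{(f(z_1),\dots,f(z_n)):f\in\mathcal K\}$. This convex cone differs from $\mathbb R^n$ exactly when some $a\ne0$ satisfies
$$\sum_j a_jf(z_j)\ge0\qquad\text{for all }f\in\mathcal K. \tag{3}$$
The set of such $z$ is closed. We call $\mathcal K$ **falsifiable** if this set has positive Lebesgue measure for some $n$. We say that $\mathcal K$ has **order** $k\ge1$ if the larger shape $\mathcal K+\mathcal P_{k-1}$ is falsifiable. Thus order 1 means falsifiable, and order $k$ implies all lower orders.

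The *fitted values* $\hat y_1,\dots,\hat y_n$ are the Euclidean projection of $(Y_1,\dots,Y_n)$ onto the closure of $\mathcal K_{(X_1,\dots,X_n)}$. An *estimator* is any $\hat g_n\in\mathcal K$ with
$$\varphi_n(\hat g_n)\le\inf_{\mathcal K}\varphi_n+1/n.$$
We assume the following.

**A1.** The pairs $(X,Y),(X_1,Y_1),\dots$ are i.i.d., and the law $\mu$ of $X$ has a Lebesgue density $p$.

**A2.** $\mathbb EY^2<\infty$.

Set $f_*(x)=\mathbb E[Y\mid X=x]$ and $\nu=Y-f_*(X)$, and let $\|\cdot\|_2$ be the norm of $L^2(\mu)$. Let $\mathcal K^2$ consist of the functions in $L^2(\mu)$ that are limits in $\mu$-measure of members of $\mathcal K$. This is a closed convex cone, and it may contain discontinuous functions. Let $g_*$ be the projection of $f_*$ onto $\mathcal K^2$. In a correctly specified model, $g_*=f_*$.

**Theorem 1.** *Let $\mathcal K$ be a shape, and assume A1–A2.*

*(a) If $\mathcal K$ is not falsifiable, then almost surely $\hat y_i=Y_i$ for all $n$ and all $i\le n$, and*
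$$\frac1n\sum_{i=1}^n\big(\hat g_n(X_i)-g_*(X_i)\big)^2\to\mathbb E\big(Y-g_*(X)\big)^2\ge\mathbb E\nu^2.$$

*(b) If $\mathcal K$ is falsifiable, then almost surely*
$$\frac1n\sum_{i=1}^n\big(\hat g_n(X_i)-g_*(X_i)\big)^2\to0,$$
*and $\hat g_n(x)\to g_*(x)$ for $\mu$-almost every $x$. The convergence is uniform on compact subsets of any open set on which $g_*$ is continuous and $p>0$ almost everywhere.*

We next identify falsifiable shapes. Say that $\mathcal K$ has a *sign constraint of degree $j$ along $v$* if there is a fixed sign $\tau\in\{-1,1\}$ such that the $j$th divided differences of $t\mapsto\tau f(x+tv)$ are nonnegative for all $f\in\mathcal K$ and all $x$. Degree 1 is monotonicity, and degree 2 is convexity or concavity.

A shape is *closed* if it is closed under uniform convergence on compact sets. It is *local* if it contains every function that agrees near each point with some member.

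**Theorem 2.** *(a) A shape with sign constraints of degrees $k_1,\dots,k_d\ge1$ along $d$ linearly independent directions is falsifiable and has order $\min_ik_i$.*

*(b) Let $\mathcal K$ be a closed local shape containing all convex functions. Then $\mathcal K$ is falsifiable if and only if there are $d$ linearly independent directions along which all its members are convex. If $\mathcal K$ is also rotation invariant, it is falsifiable if and only if it equals the class of convex functions.*

For componentwise convexity, part (a) is closely related to the generic finite sets with nontrivial separately convex hull studied by Tartar (1993) and Matoušek and Plecháč (1998).

Rates of convergence require two more assumptions.

**A3.** $\mathbb E[\nu^2\mid X]\le\sigma^2$ almost surely.

**A4.** There are $\Lambda\ge1$ and a function $r\ge0$, with $|r(x)-r(y)|\le\|x-y\|$ and $\{r>0\}=\{p>0\}=:\Omega$, such that $\Lambda^{-1}\le p(y)/p(x)\le\Lambda$ whenever $\|y-x\|<r(x)$.

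For a shape of order $k$, define the following quantities, with $\theta(N)=1$ for $N<1$.

| | $d<2k$ | $d=2k$ | $d>2k$ |
|---|---|---|---|
| $\beta$ | $2k/(2k+d)$ | $1/2$ | $k/d$ |
| $\rho_n$ | $n^{-\beta}$ | $n^{-1/2}\log(en)$ | $n^{-\beta}$ |
| $\theta(N)$, $N\ge1$ | $N^{-1}$ | $N^{-1}\log^2(eN)$ | $N^{-2k/d}$ |

The in-sample risk is
$$\mathcal R_n=\mathbb E\,\frac1n\sum_{i=1}^n\big(\hat y_i-f_*(X_i)\big)^2.$$
We read $|\nabla^kg|\,dx$ as the total variation measure of the $k$th distributional derivatives of $g$ on $\Omega$. Its integrals are taken to be infinite if these derivatives are not measures.

**Theorem 3.** *Let $\mathcal K$ have order $k$, and assume A1–A4. There is $C=C(d,\mathcal K,k,\Lambda)$ such that, for every $n\ge1$ and $g\in\mathcal K$,*
$$\mathcal R_n\le\|g-f_*\|_2^2+C\sigma^2\int_\Omega p\,\theta(npr^d)\,dx+C\rho_n\int_\Omega p^{1-\beta}\big(\sigma^2+\sigma|\nabla^kg|\big)\,dx. \tag{4}$$

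**Corollary 1.** *Assume A1–A3. Let $p$ lie between two positive constants on a bounded open convex set $\Omega$ and vanish elsewhere. For every falsifiable $\mathcal K$ there is $C=C(\mathcal K,p)$ such that, for all $g\in\mathcal K$,*
$$\mathcal R_n\le\|g-f_*\|_2^2+C\Big(\sigma^2+\sigma\int_\Omega|\nabla g|\Big)\times
\begin{cases}n^{-2/3},&d=1,\\ n^{-1/2}\log(en),&d=2,\\ n^{-1/d},&d\ge3.\end{cases}$$
*For $d\ge2$, the integral may be replaced by $\|g\|_\Omega\log(en)$.*

In this setting there is therefore a gap. If $d\ge3$ and $f_*\in\mathcal K$ has bounded variation on $\Omega$, the risk either equals $\mathbb E\nu^2$ for every $n$ or is $O(n^{-1/d})$. Example 4 shows that the latter rate is attained. Individual shapes can converge faster, and we do not claim that the logarithm at $d=2k$ is sharp.

## 3. Proofs of Theorems 1–3

Cubes have sides parallel to the axes, and dyadic cubes are half open. The side length of $Q$ is $\ell(Q)$, and $aQ$ is the closed concentric cube of side $a\ell(Q)$. Constants $c,C$ may change from line to line. Random suprema below range over separable families of continuous functions and are therefore measurable.

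### Proof of Theorem 1

If $\mathcal K$ is not falsifiable, A1 gives $\mathcal K_{(X_1,\dots,X_n)}=\mathbb R^n$ almost surely for every $n$. Thus $\hat y_i=Y_i$ and $\varphi_n(\hat g_n)\le1/n$. Part (a) follows from the strong law.

We prove (b) in six steps. For later use, Steps 1–3 treat a shape of any order $k$, with $\mathcal K^+=\mathcal K+\mathcal P_{k-1}$. Theorem 1 needs only $k=1$, when $\mathcal K^+=\mathcal K$.

*Step 1. Turn refutations into a pointwise bound.* Choose $m$ so that (3) holds for $\mathcal K^+$ on a positive-measure set of tuples $(z_0,\dots,z_m)$. Testing constants gives $\sum a_j=0$. If we normalize $\sum|a_j|=2$, some coefficient is at most $-1/m$ and some coefficient is at least $1/m$. By relabeling, both of the closed sets
$$\Big\{z:\ \pm f(z_0)\le2m\max_{j\ge1}|f(z_j)|\text{ for all }f\in\mathcal K^+\Big\}$$
have positive measure.

These sets are invariant under translations and dilations. By Fubini's theorem, their sections at $z_0=0$ meet $B_1^m$ in sets $\mathcal U^\pm$ of positive measure. For all $f\in\mathcal K^+$, $x\in\mathbb R^d$, and $t>0$,
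$$\pm f(x)\le2m\max_j|f(x+tu_j)|,\qquad u\in\mathcal U^\pm. \tag{5}$$

Choose $\delta>0$ with $m2^{d(m-1)}\delta<\min_\pm\operatorname{vol}(\mathcal U^\pm)$. Then, for $\lambda\ge0$,
$$\operatorname{vol}\{y\in B(x,t):|f(y)|>\lambda\}\le\delta t^d\quad\Longrightarrow\quad|f(x)|\le2m\lambda. \tag{6}$$
Indeed, the tuples $u\in B_1^m$ for which some $x+tu_j$ lies in the exceptional set have volume at most $m2^{d(m-1)}\delta$. They cannot exhaust either $\mathcal U^+$ or $\mathcal U^-$.

*Step 2. Show that finitely many random points control a whole cube.* Say that points $x_1,\dots,x_{N_0}\in5Q$ *control* $Q$ if
$$\|f\|_Q\le4m^2\max_i|f(x_i)|\qquad\text{for all }f\in\mathcal K^+.$$

**Proposition 1.** *There is $N_0$, independent of $Q$, such that $N_0$ independent uniform points in $5Q$ control $Q$ with probability at least $3/4$.*

*Proof.* By invariance, take $Q=B_{1/2}$. Let $N_0=mJ$, and split the points into $J$ tuples of length $m$. Call $y\in3Q$ covered if one tuple lies in $(y,\dots,y)+\mathcal U^+$ and one lies in $(y,\dots,y)+\mathcal U^-$. At a covered point, (5) gives $|f(y)|\le2m\max_i|f(x_i)|$ for every $f\in\mathcal K^+$.

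Each $y\in3Q$ is uncovered with probability at most $2(1-c)^J$. For large $J$, the expected uncovered volume is at most $\delta/4$. That volume is then at most $\delta$ with probability at least $3/4$. Now apply (6), with $t=1$, at every $x\in Q$. ∎

*Step 3. Place every member between two of its own local averages.*

**Proposition 2.** *There are signed kernels $\phi^\pm\in C^{k+1}(\mathbb R^d)$, supported in $B_1$, such that the operators $A_t^\pm f(x)=\int\phi^\pm(v)f(x+tv)\,dv$ satisfy*
$$A_t^-f\le f\le A_t^+f\qquad(f\in\mathcal K^+,\ t>0). \tag{7}$$
*Both operators fix every element of $\mathcal P_{k-1}$. With $D_t=A_t^+-A_t^-$,*
$$\int_{B_3}D_tf\le Ct^k\|f\|_{B_5}\qquad(f\in\mathcal K^+,\ 0<t\le1). \tag{8}$$

*Proof.* Let $\|\cdot\|_1$ be the norm of $L^1(B_{1/2})$. Markov's inequality and (6) give $|f(0)|\le C\|f\|_1$ on $\mathcal K^+$. The functional
$$h\longmapsto\inf_{f\in\mathcal K^+}\{C\|h+f\|_1-f(0)\}$$
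is therefore sublinear and bounded in absolute value by $C\|h\|_1$. By the Hahn–Banach theorem it dominates a linear functional $h\mapsto\int\psi^+h$, where $\psi^+$ is bounded and supported in $B_{1/2}$. Taking $h=-f$ gives $f(0)\le\int\psi^+f$. The same argument for $-\mathcal K^+$ yields $\psi^-$. By invariance, (7) holds with the kernels $\psi^\pm$.

To obtain smooth kernels, write $\psi^\pm=\alpha^\pm+\omega^\pm$. Here both terms are supported in $B_{1/2}$, $\alpha^\pm$ is smooth, and $\int|\omega^\pm|\le\epsilon:=2^{-d-k-2}$. A subscript $t$ on a kernel denotes the rescaling $\alpha_t=t^{-d}\alpha(\cdot/t)$.

Let $\chi_0$ be the unit mass at the origin. Given a signed measure $\chi_j$ with Jordan parts $\chi_j^\pm$, put $t=2^{-j}$ and
$$\phi_j=\chi_j^+*\alpha_t^+-\chi_j^-*\alpha_t^-,\qquad
\chi_{j+1}=\chi_j^+*\omega_t^+-\chi_j^-*\omega_t^-.$$
The inequalities for $\psi^\pm$ give
$$\int f\,d\chi_j\le\int f\phi_j+\int f\,d\chi_{j+1}.$$
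All supports lie in $B_1$, and $\chi_j$ has total variation at most $\epsilon^j$. Hence
$$\|\phi_j\|_{C^{k+1}}\le C2^{j(d+k+1)}\epsilon^j=C2^{-j}.$$
Thus $\phi^+=\sum_j\phi_j$ is of class $C^{k+1}$ and satisfies $f(0)\le\int\phi^+f$. Constructing $\phi^-$ symmetrically proves (7).

Applying (7) to $\pm q$ shows that $A_t^\pm q=q$ for $q\in\mathcal P_{k-1}$. Finally, take a smooth $\eta$ with $I_{B_3}\le\eta\le I_{B_4}$. Since $D_tf\ge0$,
$$\int_{B_3}D_tf\le\int\eta D_tf=\int f(y)\int(\phi^+-\phi^-)(v)\,\eta(y-tv)\,dv\,dy.$$
The inner integral vanishes outside $B_5$. It is $O(t^k)$ by Taylor's theorem, because $\phi^+-\phi^-$ annihilates $\mathcal P_{k-1}$. This proves (8). ∎

*Step 4. Bound the estimator locally.* Call a dyadic cube $Q$ of side at most 1 admissible if, for some $b>0$,
$$\operatorname{vol}\{y\in50Q:p(y)<b\}\le\operatorname{vol}(50Q)/(4N_0).$$
The maximal admissible cubes are disjoint. By the Lebesgue density theorem, they cover $\mu$-almost every point.

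For such a cube, Proposition 1 shows that $N_0$ independent draws from $\mu$ control $10Q$ with probability at least $\frac12(b\operatorname{vol}(50Q))^{N_0}>0$. Split the sample into consecutive blocks of length $N_0$, and let $G_n$ count the complete blocks that control $10Q$. Almost surely, $G_n/n$ has a positive limit. Summing over these blocks gives
$$G_n\|\hat g_n\|_{10Q}^2\le16m^4\sum_{i=1}^n\hat g_n(X_i)^2\le16m^4n\big(4\varphi_n(0)+2\big).$$
By A2, it follows that almost surely, for all these cubes,
$$\limsup_n\|\hat g_n\|_{10Q}<\infty. \tag{9}$$

*Step 5. Identify the limit.* Fix one of these cubes and an integer $M$, and let $\mathcal F=\{f\in\mathcal K:\|f\|_{10Q}\le M\}$. For fixed $t\le\ell(Q)$, the functions $A_t^\pm f$, $f\in\mathcal F$, are uniformly bounded and uniformly Lipschitz on $Q$. They therefore have finite nets in the uniform norm. By (7) and a rescaling of (8), for every $\epsilon>0$ the class $\mathcal F$ is covered on $Q$ by finitely many brackets $[h_1,h_2]$ with $|h_1|,|h_2|\le M$ and $\int_Q(h_2-h_1)<\epsilon$.

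Within a bracket, the loss $(Y-f(X))^2$ varies by at most $2(|Y|+M)(h_2-h_1)(X)$. By A1–A2, the expectation of this bound over $\{X\in Q\}$ tends to zero uniformly as $\epsilon\to0$. Applying the strong law to finitely many brackets at a time gives
$$\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n(Y_i-f(X_i))^2I(X_i\in Q)-\mathbb E\big[(Y-f(X))^2I(X\in Q)\big]\Big|\to0 \tag{10}$$
almost surely, for all $Q$ and $M$.

Put $\varphi(g)=\mathbb E(Y-g(X))^2=\mathbb E\nu^2+\|f_*-g\|_2^2$. Some deterministic sequence in $\mathcal K$ converges to $g_*$ $\mu$-almost everywhere. Hence, almost surely, $(g_*(X_i))_{i\le n}$ lies in the closure of $\mathcal K_{(X_1,\dots,X_n)}$ for all $n$, and
$$\limsup_n\varphi_n(\hat g_n)\le\varphi(g_*). \tag{11}$$

Fix a sample path on which these statements hold. The brackets make each $\mathcal F$ precompact in $L^1(Q)$. By (9) and diagonal selection, every subsequence of $(\hat g_n)$ has a further subsequence converging boundedly and almost everywhere on each cube, to a function $g$, say. Along it, (10) gives, for every finite union $F$ of the cubes,
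$$\mathbb E\big[(Y-g(X))^2I(X\in F)\big]\le\liminf\varphi_n(\hat g_n).$$
Letting $F$ increase and using (11), we find that $\varphi(g)\le\liminf\varphi_n(\hat g_n)\le\varphi(g_*)$. Thus $g\in\mathcal K^2$, and uniqueness of the projection gives $g=g_*$. Consequently, along the full sequence,
$$\hat g_n\to g_*\ \text{ in }\mu\text{-measure},\qquad\varphi_n(\hat g_n)\to\varphi(g_*). \tag{12}$$

*Step 6. Strengthen the convergence.* The parallelogram identity and near optimality give
$$\begin{aligned}
\frac1{4n}\sum_i\big(\hat g_n(X_i)-g_*(X_i)\big)^2
&=\tfrac12\varphi_n(\hat g_n)+\tfrac12\varphi_n(g_*)-\varphi_n\Big(\frac{\hat g_n+g_*}2\Big)\\
&\le\tfrac12\big(\varphi_n(g_*)-\varphi_n(\hat g_n)\big)+\frac1n\to0.
\end{aligned}$$

Now let $x$ be a density point of $\{p>0\}$ at which $g_*$ is approximately continuous. This includes $\mu$-almost every $x$. Given $\epsilon>0$, choose $t$ so that
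$$\operatorname{vol}\{y\in B(x,2t):p(y)=0\text{ or }|g_*(y)-g_*(x)|>\epsilon\}\le\delta t^d/2.$$
By (12), for large $n$ the subset of $B(x,2t)$ on which $|\hat g_n-g_*(x)|>2\epsilon$ has volume at most $\delta t^d$. Applying (6) to $\hat g_n-g_*(x)\in\mathcal K$ gives
$$\|\hat g_n-g_*(x)\|_{B(x,t)}\le4m\epsilon.$$
Therefore $\hat g_n(x_n)\to g_*(x)$ whenever $x_n\to x$. This proves the pointwise assertion. Every point of an open set as in the theorem qualifies, so compactness gives the uniform assertion. ∎

### Proof of Theorem 2

*Part (a).* After a linear change of variables, the directions are the coordinate axes. Call a set $\epsilon$-dense in $B$ if every point of $B$ is within maximum-norm distance $\epsilon$ of the set.

**Proposition 3.** *There are $\epsilon_d,C_d>0$, depending only on $d$ and $\max k_i$, with the following property. Suppose that a continuous $f$ satisfies the sign constraints and that $\lambda\ge0$. If $\{f\le\lambda\}$ and $\{f\ge-\lambda\}$ are both $\epsilon_d$-dense in $B_2$, then $|f(0)|\le C_d\lambda$.*

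*Proof.* We use induction, starting from the trivial case $d=0$. Let $M$ be the maximum of $|f|$ on the closed Euclidean unit ball, attained at $x$.

There is $\kappa=\kappa(d)\in(0,1/16]$ for which we can choose a coordinate $s$ of $x$, write $x=(y,s)$, and find an interval $I$ of length $\kappa$ such that
$$\operatorname{dist}(s,I)\ge2\kappa,\qquad B(y,2\kappa)\times I\subset\{|\cdot|\le1\}.$$
If $|x|\le1/2$, take any coordinate and $I\subset[s+1/8,s+1/4]$. Otherwise take a coordinate with $|s|\ge1/(2\sqrt d)$ and place $I$ between $0$ and $s/2$. Then $|y|^2+t^2\le1-3s^2/4$ for $t\in I$.

Let $j$ be the degree of the constraint in this coordinate. Choose equally spaced $t_1,\dots,t_{j-1}$ across $I$ (none if $j=1$). For $y'\in B(y,2\kappa)$, put
$$h(t)=f(y',t)\Big/\prod_i|t-t_i|.$$
If $0<|s'-s|\le\kappa$, the divided difference of $f(y',\cdot)$ at $t_1,\dots,t_{j-1},s,s'$ equals $\pm(h(s')-h(s))/(s'-s)$ plus terms bounded by $CM$. There is consequently a sign $\tau$, independent of $y'$ and $s'$, such that
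$$\tau\,\frac{h(s')-h(s)}{s'-s}\ge-CM. \tag{13}$$

Suppose that the two sets are $\epsilon$-dense, where $\epsilon\le\kappa/3$. For each $y''\in B(y,\kappa)$, there is a point $(y',s')$ within $\epsilon$ of $(y'',s+2\tau\epsilon)$ at which $f\le\lambda$. By (13),
$$f(y',s)\le\lambda':=C(\lambda+\epsilon M).$$
Using instead a point near $(y'',s-2\tau\epsilon)$ at which $f\ge-\lambda$, we obtain another $y'$ within $\epsilon$ of $y''$ with $f(y',s)\ge-\lambda'$.

If $2\epsilon/\kappa\le\epsilon_{d-1}$, the induction hypothesis applies to $w\mapsto f(y+\kappa w/2,s)$ at level $\lambda'$. It gives
$$M\le C_{d-1}C(\lambda+\epsilon M).$$
For sufficiently small $\epsilon$, the last term can be absorbed on the left. ∎

Take an $(\epsilon_d/3)$-net $z_1,\dots,z_m$ of $B_2$ and $z_0=0$. Move each point by less than $\epsilon_d/3$. Proposition 3 shows that a member of $\mathcal K$ vanishing at $z_1,\dots,z_m$ also vanishes at $z_0$. Hence $\mathcal K_z\ne\mathbb R^{m+1}$ on an open set of designs. Adding polynomials of degree less than $\min k_i$ preserves the sign constraints, which proves the assertion about order.

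*Part (b).* Sufficiency follows from (a). The rotation-invariant case follows from the equivalence, since convexity along one direction then implies convexity along all. We prove necessity in three steps.

*Step 1′. Describe the shape through Hessians.* This viewpoint is standard in nonlinear potential theory; see Harvey and Lawson (2009). Let $\Gamma$ be the set of symmetric matrices $S$ for which $x\mapsto x^TSx$ belongs to $\mathcal K$. It is a closed convex cone containing the positive semidefinite matrices. Its dual cone $\mathcal A$ therefore consists of positive semidefinite matrices. We claim that a continuous $f$ belongs to $\mathcal K$ exactly when
$$\operatorname{tr}(A\nabla^2f)\ge0\quad\text{in distributions, for every }A\in\mathcal A. \tag{14}$$

Both conditions are preserved by mollification and by locally uniform limits, so we may take $f$ smooth. If $f\in\mathcal K$, subtracting its tangent plane at $x$ and rescaling shows that $\nabla^2f(x)\in\Gamma$.

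Conversely, (14) and the bipolar theorem place the second-order Taylor polynomial $q$ of $f$ at $x$ in $\mathcal K$. For $\epsilon>0$, the function $f+\epsilon|\cdot|^2-q$ is convex near $x$. It agrees there with a globally convex function, namely the supremum of its nearby tangent planes. Locality gives $f+\epsilon|\cdot|^2\in\mathcal K$, and closedness gives $f\in\mathcal K$.

If $vv^T\in\mathcal A$, every member is convex along $v$. It remains to show that $\mathcal K$ is not falsifiable when all such $v$ lie in a hyperplane. Choose coordinates $x=(y,s)$ in which this hyperplane is $\{s=0\}$.

*Step 2′. Construct a solution of (14) on a cone that tends to $-\infty$ at the vertex.* Fix $b>0$, and put $V=\{|y|<2bs\}$ and $u=|y|^2/s^2$. At $(y,1)$, for a direction $v=(v',v_d)$ and $w=v'-v_dy$,
$$\partial_vu=2y^Tw,\qquad\partial_v^2u=2|w|^2-2v_d\,\partial_vu.$$

Let $A=\sum_iv_iv_i^T\in\mathcal A$ have trace 1. If $\nabla u^TA\nabla u=0$, then every $\partial_{v_i}u$ vanishes, and $\operatorname{tr}(A\nabla^2u)=2\sum_i|w_i|^2$. This is positive. Otherwise every $v_i$ would be parallel to $(y,1)$, contrary to our choice of hyperplane.

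By compactness, for large $\lambda$ the function $G=e^{\lambda u}$ satisfies
$$\operatorname{tr}(A\nabla^2G)=\lambda G\big(\operatorname{tr}(A\nabla^2u)+\lambda\nabla u^TA\nabla u\big)\ge c\operatorname{tr}A$$
for $s=1$, $|y|\le2b$, and all $A\in\mathcal A$, with some $c>0$. By homogeneity, the lower bound on $V$ is $cs^{-2}\operatorname{tr}A$. Hence
$$H=G+c\log s$$
satisfies (14) on $V$. Since $G$ is bounded on $V$, $H$ tends to $-\infty$ at the vertex.

*Step 3′. Exclude all generic refutations.* Suppose that (3) holds for points with distinct last coordinates. Discard the zero coefficients, and translate so that the point with the smallest last coordinate is $z_0=0$. Testing the convex function $(\epsilon-s)_+$ for small $\epsilon$ shows that $a_0>0$. Choose $b$ so that the other points satisfy $|y|\le bs$.

For $L>0$, let $h=M(|y|-bs)_+-L$, a convex function. Take $M$ so large that
$$Mbs-L>e^{4\lambda b^2}+c\log s\qquad\text{for all }s>0.$$
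Define $F=\max(H,h)$ on $V$ and $F=h$ elsewhere. Then $F=h$ near every point of $\partial V$, including the vertex.

On $V$, the maximum is a locally uniform limit of functions $\epsilon\log(e^{H/\epsilon}+e^{h_\epsilon/\epsilon})$, with $h_\epsilon$ a mollification of $h$. These satisfy (14) because each $A$ is positive semidefinite. Thus $F$ is continuous and satisfies (14) everywhere, so $F\in\mathcal K$.

We have $F(0)=-L$, whereas $F(z_j)=H(z_j)$ for $j\ge1$ and large $L$. Letting $L\to\infty$ contradicts (3). Almost every design has distinct last coordinates, so $\mathcal K$ is not falsifiable. ∎

### Proof of Theorem 3

We continue from Steps 1–3, for a shape of order $k$. Write
$$\mathcal E(f,R)=\min_{q\in\mathcal P_k}\|f-q\|_R,$$
and let $\mathcal D_j(Q)$ be the partition of $Q$ into $2^{jd}$ equal cubes. We use the Poincaré inequality on cubes:
$$\min_{q\in\mathcal P_{j-1}}\int_Q|f-q|\le C\ell(Q)^j\int_Q|\nabla^jf|. \tag{15}$$

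*Step 7. Deduce smoothness on average.* We show that, for $f\in\mathcal K^+$ and $j\ge0$,
$$\sum_{R\in\mathcal D_j(Q)}\mathcal E(f,R)\le C2^{j(d-k)}\|f\|_{10Q}. \tag{16}$$
Normalize so that $Q=B_{1/2}$ and $\|f\|_{B_5}\le1$. Put $t=2^{-j}$ and $A_s=A_s^+$. By (7) and (8), $\int_{B_3}|f-A_sf|\le Cs^k$ for $s\le1$.

The operators commute, so
$$I-A_t^2=(I+A_t)(I-A_t),\qquad A_s^2-A_{2s}^2=(A_s+A_{2s})(A_s-A_{2s}).$$
For $F=A_t^2f$, the first identity gives $\int_{B_2}|f-F|\le Ct^k$. Differentiating the outer kernels in the second gives
$$\int_{B_2}\big|\nabla^{k+1}(A_s^2-A_{2s}^2)f\big|\le Cs^{-k-1}s^k=C/s.$$
Sum over $s=t,2t,\dots,1/2$, and use $|\nabla^{k+1}A_1^2f|\le C$ on $B_2$. This yields $\int_{B_2}|\nabla^{k+1}F|\le C/t$.

Let $e_R=t^{-d}\min_{q\in\mathcal P_k}\int_{3R}|f-q|$. By (15) and the bounded overlap of the cubes $3R$,
$$t^d\sum_Re_R\le C\int_{B_2}\big(|f-F|+t^{k+1}|\nabla^{k+1}F|\big)\le Ct^k.$$
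For a minimizing $q$, we have $|A_t^\pm(f-q)|\le Ce_R$ on $R$. Also, $A_tq\in\mathcal P_k$ and $D_tq$ is constant. Thus $D_tf$ varies by at most $Ce_R$ on $R$, and (7) gives
$$\mathcal E(f,R)\le\|f-A_tq\|_R\le t^{-d}\int_RD_tf+Ce_R.$$
Summing and applying (8) proves (16).

*Step 8. Bound the noise on one cube.* Put
$$S_R(f)=\sum_i\nu_if(X_i)I(X_i\in R),\qquad N_Q=n\operatorname{vol}(Q)\sup_Qp,\qquad\gamma(N)=N\sqrt{\theta(N)}.$$

**Proposition 4.** *If $1\le N_Q<\infty$, then*
$$Z_Q=\sup\{|S_Q(f)|:f\in\mathcal K^+,\ \|f\|_{10Q}\le1\}$$
*satisfies $\mathbb EZ_Q^2\le C\sigma^2\gamma(N_Q)^2$.*

*Proof.* We use dyadic piecewise polynomial approximation, in the tradition of Birman and Solomjak (1967), with a recursion that needs only second moments. Let $J$ be the least integer with $2^{Jd}\ge N_Q$, and put
$$s_j=\sigma\sqrt{N_Q2^{-jd}},\qquad D=\dim\mathcal P_k,\qquad a=2^{d/2}(2\sqrt D+1).$$
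For $R\in\mathcal D_j(Q)$, $0\le j\le J$, define
$$\pi_R(f)=a\sum_{i=j+1}^Js_i\sum_{R'\in\mathcal D_{i-j}(R)}\mathcal E(f,R'),\qquad
U_R=\sup_{\|f\|_R\le1}\{S_R(f)-\pi_R(f)\}\ge0.$$
This supremum is over all continuous functions.

The Efron–Stein inequality states that a function $U$ of independent variables satisfies $\operatorname{Var}U\le\sum_i\mathbb E(U-U_i)^2$ whenever $U_i$ does not depend on the $i$th variable (Boucheron et al. 2013, Theorem 3.1). Deleting observation $i$ changes $U_R$ by at most $|\nu_i|I(X_i\in R)$. Therefore
$$\operatorname{Var}U_R\le s_j^2. \tag{17}$$

Next let $W_R=\sup\{S_R(q):q\in\mathcal P_k,\ \|q\|_R\le1\}$. Given the design, the vectors $(q(X_i))_{X_i\in R}$ lie in a space of dimension at most $D$. Their squared lengths are at most the number of points in $R$. Projecting the noise onto this space gives $\mathbb EW_R^2\le Ds_j^2$.

We claim that $\mathbb EU_R\le as_j$. For $j=J$,
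$$\mathbb EU_R\le\sigma N_Q2^{-Jd}\le s_J.$$
Suppose that the claim holds at level $j+1$, and let $\|f\|_R\le1$. Summing over the $2^d$ children $R'$ of $R$,
$$S_R(f)-\pi_R(f)=\sum_{R'}\big[S_{R'}(f)-\pi_{R'}(f)-as_{j+1}\mathcal E(f,R')\big].$$
On $R'$, write $f=q+h$ with $q\in\mathcal P_k$ and $\|h\|_{R'}=\mathcal E(f,R')=:e\le1$. Then $\|q\|_{R'}\le2$ and $\pi_{R'}(f)=\pi_{R'}(h)$. By homogeneity, the bracket is at most
$$2W_{R'}+e(U_{R'}-as_{j+1})\le2W_{R'}+|U_{R'}-\mathbb EU_{R'}|.$$
Hence $\mathbb EU_R\le2^d(2\sqrt D+1)s_{j+1}=as_j$, which proves the claim.

Together with (17), this gives $\mathbb EU_Q^2\le C\sigma^2N_Q$. For $f\in\mathcal K^+$ with $\|f\|_{10Q}\le1$, (16) gives
$$S_Q(f)\le U_Q+\pi_Q(f)\le U_Q+C\sigma\sqrt{N_Q}\sum_{j=1}^J2^{j(d/2-k)}\le U_Q+C\sigma\gamma(N_Q).$$
The same argument applies to $-\nu_i$. Since $\gamma(N_Q)^2\ge N_Q$, the proposition follows. ∎

*Step 9. Partition the domain.* Take the maximal dyadic cubes satisfying $100\,\ell(Q)\le\inf_Qr$. They form a Whitney partition of $\Omega$. Maximality and the Lipschitz property give
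$$74\,\ell(Q)\le r\le228\,\ell(Q)\quad\text{on }52Q.$$
Thus the cubes $52Q$ have bounded overlap, and $p$ varies on each by a factor of at most $\Lambda^2$.

If $d<2k$, divide each $Q$ into equal dyadic cubes of the largest side not exceeding
$$\min\big\{\ell(Q),\ (n\sup\nolimits_Qp)^{-1/(2k+d)}\big\}.$$
Otherwise leave the cubes undivided. Call the resulting partition $\mathcal W$. The enlargement by 52 of a subcube lies in that of its original cube. Consequently the bound on the variation of $p$ persists, and no point belongs to more than $C_0=C_0(d)$ of the cubes $52Q$, $Q\in\mathcal W$.

Call $Q\in\mathcal W$ *good* if $N_Q\ge1$ and the design contains at least $cN_Q$ disjoint blocks that control $10Q$. All other cubes are *bad*. The law $\mu$ is a mixture in which the uniform law on $50Q$ has weight $\Lambda^{-2}N_Q/n$. Apply a binomial tail bound first to the number of draws from this component and then, using Proposition 1, to the number of controlling blocks among them. For sufficiently small $c$, this gives
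$$\mathbb P(Q\text{ is bad})\le Ce^{-cN_Q}.$$

Goodness depends only on the design. By A3, and by Cauchy–Schwarz applied to the number of points in $Q$ when $N_Q\ge1$,
$$\mathbb E\Big[I(Q\text{ is bad})\sum_{X_i\in Q}\nu_i^2\Big]\le C\sigma^2\min(N_Q,1)\le C\sigma^2N_Q\theta(N_Q). \tag{18}$$

*Step 10. Sum the local bounds.* As in Bellec (2018), the projection inequality $\sum_i(Y_i-\hat y_i)(g(X_i)-\hat y_i)\le0$ implies
$$\sum_i(\hat y_i-f_*(X_i))^2-\sum_i(g(X_i)-f_*(X_i))^2\le\sup_{u\in\mathcal K-g}\Big\{2\sum_i\nu_iu(X_i)-\sum_iu(X_i)^2\Big\}. \tag{19}$$

Fix $u=f-g$ with $f\in\mathcal K$. Put $T_Q=\sum_{X_i\in50Q}u(X_i)^2$, and let $q\in\mathcal P_{k-1}$ attain $b_Q=\min_{q\in\mathcal P_{k-1}}\|g-q\|_{50Q}$. If $Q$ is good, then $|u|\le\sqrt{T_Q/(cN_Q)}$ on at least one controlling block. Hence
$$\|f-q\|_{10Q}\le C\big(\sqrt{T_Q/N_Q}+b_Q\big).$$
Both $f-q$ and $g-q$ belong to $\mathcal K^+$. It follows that
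$$2S_Q(u)-\frac{T_Q}{2C_0}\le CZ_Q\big(\sqrt{T_Q/N_Q}+b_Q\big)-\frac{T_Q}{2C_0}\le C\Big(\frac{Z_Q^2}{N_Q}+Z_Qb_Q\Big).$$
If $Q$ is bad, we use
$$2S_Q(u)-\tfrac12\sum_{X_i\in Q}u(X_i)^2\le2\sum_{X_i\in Q}\nu_i^2.$$
The subtracted terms total at most $\sum_iu(X_i)^2$. Thus (18), (19), and Proposition 4 yield
$$n\big(\mathcal R_n-\|g-f_*\|_2^2\big)\le C\sigma^2\sum_{Q\in\mathcal W}N_Q\theta(N_Q)+C\sigma\sum_{Q:N_Q\ge1}\gamma(N_Q)b_Q. \tag{20}$$

On an undivided cube, $N_Q$ is comparable to $npr^d$, so
$$N_Q\theta(N_Q)\le Cn\int_Qp\,\theta(npr^d).$$
A cube produced by proper subdivision has side comparable to $(np)^{-1/(2k+d)}$, so
$$N_Q\theta(N_Q)\le1\le C\int_Q(np)^{1-\beta}.$$
These bounds account for the two $\sigma^2$ terms in (4).

For the last sum, apply (7) to $g-q$ with $t=\ell(Q)$, choosing $q$ as in (15) on $52Q$. This gives
$$b_Q\le C\ell(Q)^{k-d}\int_{52Q}|\nabla^kg|.$$
Moreover, for $x\in52Q$,
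$$\gamma(N_Q)\ell(Q)^{k-d}\le Cn\rho_n\,p(x)^{1-\beta}. \tag{21}$$
For $d>2k$, this follows from $\gamma(N)=N^{1-k/d}$. For $d=2k$, use also $N_Q\le\Lambda^2n$. For $d<2k$, the left side is at most $C(np)^{1/2}\ell(Q)^{k-d/2}$, and $\ell(Q)\le C(np)^{-1/(2k+d)}$. Summing with bounded overlap proves (4). ∎

*Proof of Corollary 1.* Take $k=1$, and let $r$ be the maximum-norm distance to $\Omega^c$. Since $\Omega$ is bounded and convex, $\operatorname{vol}\{0<r\le t\}\le Ct$. Splitting according to the dyadic size of $n^{1/d}r$ gives
$$\int_\Omega p\,\theta(npr^d)\le Cn^{-1/d}\sum_{j\ge0:\ 2^j\le Cn^{1/d}}2^j\theta(2^{jd}).$$
This is $O(n^{-1/d})$ for $d\ge2$ and $O(\log(en)/n)$ for $d=1$. The first assertion follows from (4).

For the second, use $b_Q\le\|g\|_\Omega$ in (20). When $d\ge2$, there are $O(\ell^{1-d})$ cubes of side $\ell$, and only $O(\log(en))$ side lengths have $N_Q\ge1$. By (21), each side length contributes $O(n\rho_n\|g\|_\Omega)$ to the last sum. ∎

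## 4. Extensions

*Extension 1: Additional constraints.* Theorem 1(b) remains true if $\mathcal K$ is replaced, in the definitions of $\hat g_n$ and $\mathcal K^2$, by a convex subset of a falsifiable shape that contains $0$. Steps 1–3 apply to the ambient shape. Steps 4–6 use only convexity of the subset and comparison with $0$. Nonnegativity constraints and nonnegative upper envelopes may therefore be added.

*Extension 2: Weighted least squares.* Let $w$ be positive and continuous, with $\mathbb E[w(X)Y^2]<\infty$. Insert $w(X_i)$ in (2) and in the empirical error, and project in $L^2(w\,d\mu)$. Theorem 1(b) again holds. In Step 4 we sum only over $X_i\in50Q$, where $w$ is bounded away from zero. In Step 5 we use that $w$ is bounded on $Q$.

Lim and Glynn (2012) proved convergence under misspecification for a modified estimator confined between zero and a known envelope. They expected the modification to be unnecessary. Extension 2 confirms this under their assumptions whenever $X$ has a density. Indeed, their estimator agrees on the convex hull of the design with a finite convex minimizer. Furthermore, finite convex functions that converge to finite limits on a dense set converge locally uniformly to a convex function (Rockafellar 1970, Theorem 10.8). Their design has full support, so $\mathcal K^2$ is their cone of square-integrable convex functions, and the convergence is uniform on compact sets.

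## 5. Examples

**Example 1 (Structural properties of stochastic models).** Theorem 2(a) gives order 2 for convex functions, componentwise convex functions, and functions convex in some coordinates and concave in the others. It also covers their subshapes, such as convex nondecreasing functions and directionally convex functions. If convexity is replaced by monotonicity in some coordinates, the shape has order 1. Supermodularity alone is not falsifiable, since every continuous function of $x_1$ is supermodular. Supermodular least squares therefore interpolates under every design density.

**Example 2 (Almost convex functions).** For $d\ge2$ and $\epsilon\ge0$, let $\mathcal K_\epsilon$ consist of the continuous functions for which
$$\nabla^2f+\epsilon(\Delta f)I$$
is positive semidefinite in the sense of distributions. The case $\epsilon=0$ is convex regression. For $\epsilon>0$, the shape is closed, local, and rotation invariant. It contains all convex functions as well as the nonconvex function $x_2^2-\epsilon x_1^2/(1+\epsilon)$. By Theorems 1 and 2(b), least squares over $\mathcal K_\epsilon$ interpolates almost surely for every $\epsilon>0$ and every $n$.

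**Example 3 (An unbounded design).** For a standard Gaussian design, A4 holds with $r(x)=1/(1+\|x\|)$. Since $\theta(N)\le CN^{-\beta}$ for all $N>0$,
$$\int p\,\theta(npr^d)\le Cn^{-\beta}\int p^{1-\beta}r^{-d\beta}=O(n^{-\beta}).$$
Under A1–A3, we obtain $\mathcal R_n=O(\rho_n)$ whenever $\mathcal K$ has order $k$, $f_*\in\mathcal K$, and $\int p^{1-\beta}|\nabla^kf_*|<\infty$. For $d<2k$, this is the classical rate $n^{-2k/(2k+d)}$ for $k$ derivatives (Stone 1982), reached without tuning. For all the order 2 shapes of Example 1, the bound is $n^{-4/(d+4)}$ when $d\le3$, $n^{-1/2}\log(en)$ when $d=4$, and $n^{-2/d}$ when $d\ge5$.

**Example 4 (Sharpness of the gap).** Let $X$ be uniform on $\{x>0:\sum_jx_j<1\}$, and let the noise be independent of $X$ and equal to $\pm\sigma$ with equal probabilities. Take $\mathcal K$ to be either the continuous nondecreasing functions or the componentwise convex functions.

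Suppose that no other design point dominates $X_i$ coordinatewise. For small $\epsilon>0$, the function $\prod_j(x_j-X_{ij}+\epsilon)_+$ belongs to $\mathcal K$, is positive at $X_i$, and vanishes at all other design points. The projection inequality then forces $\hat y_i\ge Y_i$.

Put $s=1-\sum_jX_{ij}$. Given $X_i$, the probability that no point dominates it is $(1-s^d)^{n-1}$. This is at least $1/e$ on the event $\{s\le n^{-1/d}\}$, which has probability at least $n^{-1/d}$. Hence, for every $f_*\in\mathcal K$,
$$\mathcal R_n\ge\frac{\sigma^2}{2e}\,n^{-1/d}.$$
The rate in Corollary 1 therefore cannot be improved for $d\ge3$.
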